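# Causal Feature Learning from Utility-Maximizing Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kinney and Watson (2020) prove that pragmatic causal feature learning (PCFL), like the original method (CFL), goes wrong only on a null set of distributions. We show that their guarantee does not extend to data generated by agents who pursue utility. Draw a finite confounded system from Lebesgue measure, and fix a utility on outcomes with a unique best outcome. Let one fixed positive share of the population take the optimal action, and let another imitate whichever action looks best in the pooled data. As the number of actions grows, with probability tending to one the equilibrium is unique and PCFL merges the optimal action with suboptimal ones. We determine the order of their number. With at least three outcomes, CFL remains correct with probability one. In sequentially collected data, these false ties hold to within $O(\log N/N)$. We also find the exact limit of such guarantees. Suppose there are $r$ imitating groups, whose utilities are linearly independent modulo constants, and more than $r$ confounder states. Then clustering on a list of conditional means is almost always correct if and only if some listed statistic is not an affine combination of the groups' utilities.

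**Keywords:** Causal Feature Learning; Coarse-Graining; Expected Utility; Equilibrium; Faithfulness.

## 1. Introduction

Records of medical treatments, schools and diets are records of choices. The people who made them often wanted what the analyst wants, and many consulted earlier records before choosing. A method for finding causal macrovariables in such data should tolerate this feedback.

Chalupka et al. (2015, 2017) introduced *causal feature learning* (CFL), which groups values of a cause that have the same conditional distribution over the effect. Their coarsening theorem says that causally distinct values are almost never grouped together. Kinney and Watson (2020) propose *pragmatic causal feature learning* (PCFL), which compares only expected utilities, and they prove a matching theorem. They note that both theorems matter only if Lebesgue measure is the right standard of typicality, and claim that the two methods are equally well supported in this respect.

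Our argument uses an old idea: agents who move toward the best observed average make the averages equal. It appears in traffic assignment (Wardrop, 1952), in the psychology of choice (Herrnstein and Prelec, 1991) and in tests for biased policing (Knowles et al., 2001). Our equilibrium concept is a simple version of the personal equilibrium of Spiegler (2016). Spiegler (2023), the closest model we know, bounds the welfare loss of agents who misread endogenous data. Andersen (2013) and Kennaway (2015) observe that regulated systems can robustly violate faithfulness, although violations are Lebesgue null (Meek, 1995). These works do not address coarsening. To our knowledge, they also give neither a probability of failure in a randomly drawn system nor a characterization of the statistics that remain informative.

We provide both. We keep Lebesgue measure on the parameters of the system and change only how some of the agents choose. An arbitrarily small fixed share of such agents moves the failure probability of PCFL from zero to nearly one in large systems. With three or more outcomes, it leaves that of CFL at zero. We then show that a coarsening theorem survives imitation exactly when the method measures something outside the span of the imitators' goals.

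Sect. 2 reviews PCFL, and Sect. 3 gives a small counterexample. Sect. 4 treats random systems. Sect. 5 gives the characterization and a repaired algorithm. Sect. 6 treats finite samples, and Sect. 7 concludes. Proofs are in the Appendix.

## 2. Pragmatic Causal Feature Learning

Let the cause $C$, the effect $E$ and the hidden confounder $Z$ have $m\ge2$, $n\ge2$ and $w$ values. The graph has edges $Z\to C$, $Z\to E$ and $C\to E$. A *system* is a triple $(\gamma,\beta,P)$, where
$$\gamma_z=p(z),\qquad \beta(c\mid z)=p(c\mid z),\qquad P_{cz}=p(\cdot\mid c,z).$$
These are the coordinates of Kinney and Watson's proof. Drawing a system from *Lebesgue measure* means drawing each of these probability vectors independently and uniformly from its simplex.

Throughout, a utility is a nonconstant function $u$ of the effect alone, as in Kinney and Watson's El Niño study. We regard it as a vector in $\mathbb R^n$. Write
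$$a_{cz}=\langle u,P_{cz}\rangle,\qquad \mu_c=\sum_z\gamma_za_{cz},\qquad \eta=\max_c\mu_c .$$
Thus $\mu_c$ is the expected utility of intervening to set $C=c$. We call $c$ *optimal* if $\mu_c=\eta$. The goal of PCFL is the partition into optimal and suboptimal values. It starts from the following relation.

> **Observational Pragmatic Equivalence:** $c$ and $c'$ are equivalent iff $\mathbb E[u(E)\mid c]=\mathbb E[u(E)\mid c']$.

PCFL then intervenes on each equivalence class and merges classes further. It never splits a class. Success therefore requires the following property, however the interventions are carried out.

> **Soundness:** A partition of the values of $C$ is sound iff no class contains both an optimal and a suboptimal value.

We call PCFL sound when its observational partition is. CFL starts instead from the relation $p(\cdot\mid c)=p(\cdot\mid c')$, and we call it sound when that partition is.

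**Proposition 1 (Kinney and Watson, 2020, Prop. 2).** *For a fixed utility, the systems on which PCFL is unsound form a Lebesgue null set.*

## 3. A Problem for Pragmatic Causal Feature Learning

Consider three treatments and three equally common types of patient. Table 1 gives the expected utilities on a scale from 0 to 100. Three quarters of the patients know their type and take the treatment that is best for it. The rest do not know their type, and take a treatment with the best published average. The published averages include everybody.

| | $z_1$ | $z_2$ | $z_3$ | $\mu_c$ |
|---|---|---|---|---|
| $c_1$ | 84 | 63 | 63 | 70 |
| $c_2$ | 32 | 86 | 32 | 50 |
| $c_3$ | 12 | 12 | 96 | 40 |

*Table 1: Expected utilities $a_{cz}$ and interventional values.*

| | Informed share | Imitating share | Published average |
|---|---|---|---|
| $c_1$ | .25 | .10 | 80 |
| $c_2$ | .25 | .05 | 80 |
| $c_3$ | .25 | .10 | 80 |

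*Table 2: The equilibrium.*

Each average falls as imitators join it. Table 2 gives the only allocation at which no imitator wants to switch. For instance, $(.25\cdot84+.10\cdot70)/.35=80$. PCFL merges all three treatments, although their interventional values are 70, 50 and 40.

This outcome does not depend on tuning the numbers. A treatment without imitators would have an average of at least 84. One of the other two would then hold an imitating share of at least $.125$, which puts its average below 80, so its imitators would switch. These strict inequalities survive small changes to the system. Hence, in every nearby system, all three treatments are imitated and their averages are *exactly* equal.

## 4. Causal Feature Learning in Equilibrium

Divide the population into three groups, independently of $Z$.

- A share $1-\alpha-\kappa>0$, the *background*, follows the policy $\beta$.
- A share $\kappa\ge0$, the *experimenters*, takes a fixed optimal value $c^*$. They might have found it by running PCFL on the background data.
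- A share $\alpha>0$, the *imitators*, takes values with the highest observational expected utility in the pooled data.

The first two groups form the *baseline*. Let $b_c$ be the share of the population that is in the baseline and takes $c$, and assume $b_c>0$. Let $v_c$ be the mean utility of these agents. A *profile* is a vector $x\ge0$ of imitating shares with $\sum_cx_c=\alpha$. The pooled observational expected utility of $c$ is
$$V_c(x_c)=\frac{b_cv_c+x_c\mu_c}{b_c+x_c}.$$

> **Equilibrium:** A profile $x$ is an equilibrium iff every value in its support $S$ attains the *level* $\tau=\max_cV_c(x_c)$.

Equilibria exist, because every maximizer of the potential $\Psi(x)=\sum_c\int_0^{x_c}V_c(t)\,dt$ is one (Beckmann et al., 1956). The pooled distribution is again a system, with the same $\gamma$ and $P$ and hence the same optimal values.

For $c\in S$, put $p_c=b_c+x_c$ and $h_c=-V_c'(x_c)=(\tau-\mu_c)/p_c$.

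> **Regularity:** An equilibrium is regular iff $V_c(x_c)<\tau$ for all $c\notin S$, and $\sum_{c\in S}h_cy_c^2>0$ for every nonzero $y\in\mathbb R^S$ whose coordinates sum to zero.

These are the strict conditions for a local maximum of $\Psi$. Below, $K_m=\Theta_P(M_m)$ means that $K_m/M_m$ and its reciprocal are bounded in probability.

**Proposition 2.** *Fix $w\ge2$, $n\ge2$, a utility with a unique best outcome, and shares $\alpha,\kappa>0$ with $\alpha+\kappa<1$. Draw the system from Lebesgue measure and let $m\to\infty$.*

*(a) With probability tending to one, the equilibrium is unique and regular, its support is the observational pragmatic class of $c^*$, and PCFL is unsound. The size of this class is $\Theta_P(M_m)$, where*
$$M_m=\begin{cases}(\log m)^{w-1},&n=2,\\[2pt] m^{\left(1-\frac1{n-1}\right)\left(1-\frac1w\right)},&n\ge3.\end{cases}$$

*(b) If $n\ge3$, most members of this class are far from optimal. For every $\varepsilon>0$ there is $\varepsilon'>0$ such that, for all large $m$ and with probability at least $1-\varepsilon$, a fraction at least $1-\varepsilon$ of its members have $\mu_c<\eta-\varepsilon'$.*

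*(c) If $n\ge3$, then for every $m$, with probability one, CFL is sound in every equilibrium.*

So PCFL is almost surely sound on the background data, but becomes unsound once its answer is adopted and imitated. With ten outcomes and ten confounder states, it merges the optimal value with on the order of $m^{0.8}$ others.

Experimenters are not needed if the background agents are informed, as in Sect. 3. This is self-selection in the sense of Roy (1951).

**Proposition 3.** *Fix $m,n\ge2$, a utility, and $\alpha\in(0,1)$, and let $\kappa=0$. Draw $\gamma$ and $P$ from Lebesgue measure. Let each background agent observe $z$ and take the value that maximizes $a_{cz}$. As $w\to\infty$, with probability tending to one the equilibrium is unique and regular, and PCFL is unsound because it merges all $m$ values into one.*

## 5. An Algorithm for Equilibrium Data

To see what can be saved, we allow both more agents and more methods. The background now has share $\alpha_0>0$, confounder distribution $\gamma^0$ and policy $\beta$. It takes each value with positive probability. There are $r\ge1$ imitating groups. Group $s$ has share $\alpha_s>0$, confounder distribution $\gamma^s$ and utility $u_s$. We assume that $\mathbf 1,u_1,\dots,u_r$ are linearly independent, and write
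$$\mathcal U=\operatorname{span}(\mathbf 1,u_1,\dots,u_r)\subseteq\mathbb R^n.$$

A profile assigns shares $x_{sc}\ge0$ with $\sum_cx_{sc}=\alpha_s$. The pooled distribution of $E$ given $c$ is
$$q_c=\frac1{p_c}\sum_z\Big(\alpha_0\gamma^0_z\beta(c\mid z)+\sum_{s=1}^r x_{sc}\gamma^s_z\Big)P_{cz},\tag{1}$$
where $p_c$ is the total share taking $c$. In an equilibrium, $x_{sc}>0$ only if $c$ maximizes $\langle u_s,q_c\rangle$. Equilibria exist by Kakutani's theorem.

The analyst has her own utility $u$. She evaluates interventions on the whole population, so $\gamma=\sum_{s=0}^r\alpha_s\gamma^s$. She clusters using a finite list $\Phi$ of statistics, each a function of the effect.

> **$\Phi$-Equivalence:** $c$ and $c'$ are equivalent iff $\langle\phi,q_c\rangle=\langle\phi,q_{c'}\rangle$ for all $\phi\in\Phi$.

PCFL uses $\Phi=\{u\}$. CFL uses the indicators of the $n$ outcomes.

**Proposition 4.** *Fix $m,n\ge2$, the shares, the utilities and $\Phi$.*

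*(a) Suppose $\Phi\not\subseteq\mathcal U$. For every $w$, every $\gamma^0,\dots,\gamma^r$, every $\beta$, and almost every $P$, the $\Phi$-partition is sound in every equilibrium. Its classes are singletons.*

*(b) Suppose $\Phi\subseteq\mathcal U$ and $w\ge r+1$. There is a nonempty open set of parameters $(\gamma^0,\dots,\gamma^r,\beta,P)$ on which exactly one value is optimal, yet in every equilibrium all $m$ values are $\Phi$-equivalent.*

For $w\ge r+1$, this has three consequences.

First, the guarantee for PCFL survives if and only if $u\notin\mathcal U$. By the aggregation theorem of Harsanyi (1955), $u\in\mathcal U$ says that the analyst is indifferent between two lotteries whenever all the groups are. So the guarantee fails for every analyst who respects unanimous indifference, including any who maximizes a weighted sum of the groups' utilities.

Second, the guarantee for CFL survives if and only if $r\le n-2$. When $r=n-1$, part (b) makes $C$ and $E$ exactly independent on an open set of parameters. The observed distribution is then that of a system in which $C$ has no effect.

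Third, suppose $r\le n-2$ and the analyst knows $r$ but not the groups' utilities. Then **$r+1$ statistics are necessary and sufficient** for a guarantee. Any $r$ statistics lie in some admissible $\mathcal U$, whereas $r+1$ statistics that are independent modulo constants lie in none.

If $u$ takes at least $r+2$ distinct values, then $\mathbf 1,u,\dots,u^{r+1}$ are independent by the Vandermonde determinant. The following algorithm is then sound at the population level in the sense of part (a).

> **Algorithm 1: Moment PCFL**
>
> **input:** data $(c_i,e_i)_{i\le N}$, a utility $u$, the number of groups $r$, a clustering routine
>
> 1. For $j=1,\dots,r+1$, regress $u(e_i)^j$ on $c_i$ to obtain $f^{(j)}$.
> 2. Cluster the values $c$ by the vectors $(f^{(1)}(c),\dots,f^{(r+1)}(c))$.
> 3. Continue as in PCFL.

Against a single group, it is enough to compare the variance of utility as well as its mean.

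## 6. Finite-Sample Results

One might hope that exact ties are an artifact of equilibrium analysis. To test this, return to the model of Sect. 4 and let agents arrive one at a time. Each agent's group and confounder value are drawn independently of the past.

Let $f_N(c)$ be the mean utility of those among the first $N$ agents who took $c$, or zero if there are none. This is the fitted value in the first step of PCFL when the regression is unrestricted. An imitator who arrives at time $N+1$ takes a maximizer of $f_N$, breaking ties by any function of the past.

**Proposition 5.** *Suppose the equilibrium $x$ is unique and regular, with support $S$. Then almost surely the imitators' empirical shares converge to $x$, and*
$$\max_{c,c'\in S}|f_N(c)-f_N(c')|=O\!\left(\frac{\log N}{N}\right).$$

The hypothesis holds in Sect. 3, and with probability tending to one in Propositions 2 and 3.

For comparison, take two true duplicates that are sampled independently and have nonzero utility variance. By the central limit theorem, their sample means differ on the scale $N^{-1/2}$. The false ties are therefore *tighter than true ones*. A rule that merges values whose means differ by at most $\varepsilon_N$ needs $\varepsilon_N\sqrt N\to\infty$ to detect true duplicates reliably. Any such rule eventually merges all of $S$.

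## 7. Discussion and Conclusion

Proposition 1 concerns a policy drawn without regard to outcomes, and our results do not contradict it. They show how far it can be extended. Imitators equalize expected utility, which is the only quantity that PCFL compares, so imitation carries typical systems into the exceptional null set. CFL is protected when it also compares quantities that the imitators do not pursue. Proposition 4 can be read as an exact form of Goodhart's law for causal coarsening.

The scope of the results is limited in several ways. Utilities depend only on the effect, and imitators make no correction for confounding. Proposition 4 assumes independent group utilities, and Proposition 5 covers one group. In Proposition 3 the differences between interventional values shrink as $w$ grows. Large losses are exhibited in Sect. 3 and Proposition 2(b). Finally, the guarantee in Proposition 4(a), like Proposition 1, holds because generic systems have no ties. It does not promise any saving in experiments.

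It would be useful to find the threshold for groups with linearly dependent utilities, and to learn which imitation rules converge when several groups are present.

## Appendix: Proofs

### A. Two Lemmas

The first lemma is a dimension count of the kind used by Harsanyi (1973). It is stated for the model of Sect. 5. That model contains the one in Sect. 4: take $r=1$ and $\gamma^0=\gamma^1=\gamma$, and treat the baseline as the background.

**Lemma 1.** *Fix every parameter except $P$. For almost every $P$, every equilibrium has the following properties.*

*(i) If $c$ maximizes $\langle u_s,q_c\rangle$, then $x_{sc}>0$.*

*(ii) For a given $\phi\notin\mathcal U$, the numbers $\langle\phi,q_c\rangle$ are pairwise distinct.*

*Proof.* Fix nonempty supports $S_1,\dots,S_r$, and pick $c_s\in S_s$. The profiles with exactly these supports form a manifold $\mathcal X$ of dimension $\nu=\sum_s(|S_s|-1)$. An equilibrium in $\mathcal X$ satisfies the $\nu$ equations
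$$\langle u_s,q_c-q_{c_s}\rangle=0\qquad(c\in S_s\setminus\{c_s\},\ 1\le s\le r).$$
A failure of (i) adds an equation of the same form with $c\notin S_s$. A failure of (ii) adds an equation $\langle\phi,q_c-q_{c'}\rangle=0$ with $c\ne c'$. Fix one such extra equation.

Let each $q_c$ range over the hyperplane $\langle\mathbf 1,q_c\rangle=1$. By linear independence, all the numbers $\langle u_s,q_c\rangle$, and in case (ii) also the numbers $\langle\phi,q_c\rangle$, can be prescribed freely. So the $\nu+1$ left-hand sides define an affine map onto $\mathbb R^{\nu+1}$.

By (1), $q_c$ is an average of the vectors $P_{cz}$, with weights that are smooth in $x$ and do not involve $P$. For fixed $x$, the map $P\mapsto(q_c)_c$ is therefore an affine surjection between the affine hulls of the corresponding products of simplices. Hence the left-hand sides define a submersion $(x,P)\mapsto\mathbb R^{\nu+1}$.

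If $d$ is the dimension of the space of $P$, the zero set of this submersion is empty or a manifold of dimension $\nu+d-(\nu+1)=d-1$. Its projection to the space of $P$ is null. There are finitely many choices of supports and extra equations. ∎

The lemma also holds when the baseline policy is selected from a fixed finite list in a way that depends on $P$, since a finite union of null sets is null. This covers the experimenters' choice of $c^*$.

The second lemma concerns Sect. 4. A subscript $*$ refers to $c^*$.

**Lemma 2.** *Suppose $c^*$ is the only optimal value. Put $g=\eta-\max_{c\ne c^*}\mu_c$ and $\rho=|v_*-\eta|$. Assume*
$$\rho<\frac{b_*g}{2},\qquad \sum_{c\ne c^*}b_c\Big(v_c-\eta+\frac g2\Big)_+<\frac{\alpha g}{2}.\tag{2}$$
*Then the equilibrium is unique, $x_*>0$, and $|\tau-\eta|\le\rho$. The values attaining $\tau$ are $c^*$ and those $c\neq c^*$ with $v_c\ge\tau$. The quadratic condition in the definition of regularity holds.*

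*Proof.* The function $V_*$ stays between $v_*$ and $\eta$. So any equilibrium has $\tau\ge\eta-\rho>\eta-g/2$, and hence $\tau-\mu_c>g/2$ for $c\ne c^*$.

For such $c$, the sign of $V_c(x_c)-\tau$ is that of $b_c(v_c-\tau)-x_c(\tau-\mu_c)$. The equilibrium conditions force
$$x_c=\frac{b_c(v_c-\tau)_+}{\tau-\mu_c},\tag{3}$$
and $c$ attains $\tau$ exactly when $v_c\ge\tau$. By (2), the shares in (3) sum to less than $\alpha$. Thus $x_*>0$ and $\tau=V_*(x_*)$, which gives $|\tau-\eta|\le\rho$.

Let $x,x'$ be equilibria with levels $\tau\le\tau'$. By (3), $x_c\ge x'_c$ for $c\ne c^*$. If $x_c>0$, subtract $b_c(v_c-\tau')\le x'_c(\tau'-\mu_c)$ from $b_c(v_c-\tau)=x_c(\tau-\mu_c)$ to get
$$(x_c-x'_c)(\tau-\mu_c)\le(b_c+x'_c)(\tau'-\tau).$$
This inequality is trivial if $x_c=0$. Summing over $c\ne c^*$ gives $|x_*-x'_*|\le(2/g)(\tau'-\tau)$.

The derivative of $V_*$ is at most $\rho/b_*$ in absolute value, so $\tau'-\tau\le(\rho/b_*)|x_*-x'_*|$. Since $2\rho/(b_*g)<1$, we get $\tau=\tau'$. Then $x=x'$ by (3).

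Finally, let $y\in\mathbb R^S$ be nonzero with zero sum. For $c\in S\setminus\{c^*\}$ we have $h_c\ge g/(2p_c)$. Cauchy–Schwarz and $\sum_cp_c=1$ give
$$\sum_{c\in S\setminus\{c^*\}}h_cy_c^2\ge\frac g2\Big(\sum_{c\in S\setminus\{c^*\}}y_c\Big)^2=\frac g2\,y_*^2 .$$
The left side is positive, and $|h_*|\le\rho/b_*<g/2$. Hence $\sum_{c\in S}h_cy_c^2>0$. ∎

### B. Proof of Proposition 2

For (c), the space $\operatorname{span}(\mathbf 1,u)$ has dimension $2<n$, so it omits some outcome indicator. Apply Lemma 1(ii) and integrate over $\gamma$ and $\beta$.

For (a) and (b), condition on $\gamma$, whose entries are almost surely positive. Constants may depend on $\gamma$. The conditional conclusions pass to the unconditional law by Fatou's lemma and bounded convergence. Rescale $u$ to have minimum 0 and maximum 1. Put $k=n-1$ and $\delta=m^{-1/(kw)}$.

*Step 1: interventional values.* The deficits $D_{cz}=1-a_{cz}\in[0,1]$ are independent copies of a variable $D$. The best outcome is unique, so for small $t$ the event $D\le t$ is a corner of the simplex scaled by $t$. Its probability is a constant times $t^k$.

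In the same way, $X_c=1-\mu_c=\sum_z\gamma_zD_{cz}$ satisfies $\Pr(X_c\le t)=At^{kw}$ for small $t$, with $A>0$. Let $X_{(1)}<X_{(2)}$ be the two smallest of the $X_c$. Then $(mAX_{(1)}^{kw},\,mAX_{(2)}^{kw})$ converges in law to the first two points of a unit Poisson process. Consequently $c^*$ is almost surely unique, and
$$1-\eta=\Theta_P(\delta),\qquad g=\Theta_P(\delta).\tag{4}$$

*Step 2: the baseline.* Write $\beta(c\mid z)=\xi_{cz}/\sum_{c'}\xi_{c'z}$ with independent standard exponentials $\xi_{cz}$. With probability tending to one, all $w$ denominators lie in $[m/2,2m]$. Also $\max_{c,z}\xi_{cz}=O_P(\log m)$. The background share of every value is therefore $O_P(\log m/m)$, uniformly in $c$. Since $b_*\ge\kappa$, and the experimenters have mean utility $\eta$,
$$\max_{c\ne c^*}b_c=O_P\Big(\frac{\log m}{m}\Big),\qquad \rho=O_P\Big(\frac{\log m}{m}\Big)=o_P(\delta).\tag{5}$$
The last equality uses $kw\ge2$.

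Put $\zeta_{cz}=\xi_{cz}/\sum_{z'}\xi_{cz'}$ and $Y_c=\sum_z\zeta_{cz}D_{cz}$. Each vector $\zeta_c$ is uniform on its simplex, and the pairs $(X_c,Y_c)$ are independent and identically distributed. On the event above, comparing the weights of the $D_{cz}$ gives
$$\frac{\gamma_{\min}}4\,Y_c\le1-v_c\le\frac4{\gamma_{\min}}\,Y_c\qquad(c\ne c^*).\tag{6}$$

*Step 3: the lower tail of $Y_c$.* Let $L(t)=\mathbb E\min(1,t/D)$. As $t\to0$, we have $L(t)\asymp t\log(1/t)$ if $k=1$. If $k\ge2$, then $\mathbb E[1/D]<\infty$ and $L(t)\asymp t$. We claim
$$\Pr(Y_c\le t)\asymp t^kL(t)^{w-1}.\tag{7}$$

Drop the subscript $c$. The first $w-1$ coordinates of $\zeta$ have constant density $(w-1)!$ on a region that contains $[0,1/w]^{w-1}$ and lies in $[0,1]^{w-1}$.

For the upper bound, some coordinate of $\zeta$ is at least $1/w$. If it is the last one, then $Y\le t$ forces $D_w\le wt$ and $\zeta_z\le\min(1,t/D_z)$ for $z<w$. By symmetry,
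$$\Pr(Y\le t)\le w!\,\Pr(D\le wt)\,L(t)^{w-1}.$$

For the lower bound, require $D_w\le t/w$ and $\zeta_z\le\frac1w\min(1,t/D_z)$ for $z<w$. This event implies $Y\le t$. Its probability is $(w-1)!\,\Pr(D\le t/w)\,(L(t)/w)^{w-1}$. This proves (7).

For each fixed $t>0$, the number of values with $Y_c\le t\delta$ is thus binomial, with mean
$$\asymp m\,\delta^kL(\delta)^{w-1}\asymp M_m.$$
Since $M_m\to\infty$, the ratio of this number to its mean tends to one in probability. By monotonicity in the threshold and (6), for any random threshold $t_m=\Theta_P(\delta)$,
$$\#\{c\ne c^*:1-v_c\le t_m\}=\Theta_P(M_m).\tag{8}$$

*Step 4: proof of (a).* The first inequality in (2) holds with probability tending to one, by (4) and (5). For the second, take $t_m=1-\eta+g/2$. The sum in (2) has $O_P(M_m)$ nonzero terms by (8), and each is at most $t_m\max_{c\ne c^*}b_c$. The sum is therefore
$$O_P\big(\delta M_m\log m/m\big)=o_P(\delta).$$
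By (4), the second inequality also holds with probability tending to one.

Lemma 2 now applies. Together with Lemma 1(i), it shows that the equilibrium is unique and regular, and that its support is the observational pragmatic class of $c^*$. Moreover, $1-\tau=\Theta_P(\delta)$ by (4) and (5). By (8), the class has $\Theta_P(M_m)$ members. Only one of them is optimal, so PCFL is unsound.

*Step 5: proof of (b).* Let $k\ge2$. By (a) and (6), for a large constant $t$ the following holds with probability as close to one as we wish: the class has at least $M_m/t$ members, and all except possibly $c^*$ satisfy $Y_c\le t\delta$.

If $X_c\le2\varepsilon'$, then every $D_{cz}$ is at most $2\varepsilon'/\gamma_{\min}$. Repeat the upper bound of Step 3 under this restriction. The expected number of values with both $Y_c\le t\delta$ and $X_c\le2\varepsilon'$ is at most
$$A_t\,M_m\,\Big(\mathbb E\big[D^{-1}\mathbf 1\{D\le2\varepsilon'/\gamma_{\min}\}\big]\Big)^{w-1},$$
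where $A_t$ does not depend on $m$ or $\varepsilon'$. The last factor tends to zero with $\varepsilon'$.

By Markov's inequality, for small $\varepsilon'$ these values form an arbitrarily small fraction of the class, with probability arbitrarily close to one. Every other member except $c^*$ has $\mu_c<1-2\varepsilon'$. This is less than $\eta-\varepsilon'$ with probability tending to one, by (4). ∎

### C. Proof of Proposition 3

The $a_{cz}$ are bounded, independent, identically distributed and atomless. Put $\bar\mu=\mathbb E\,a_{cz}$ and $\bar v=\mathbb E\max_ca_{cz}$, so that $\bar v>\bar\mu$.

Each of $b_c$, $b_cv_c$ and $\mu_c$ is a $\gamma$-weighted average over $z$ of bounded, independent, identically distributed variables. Since $\mathbb E\sum_z\gamma_z^2=2/(w+1)$, Chebyshev's inequality and symmetry in $c$ give
$$(b_c,v_c,\mu_c)\to\big((1-\alpha)/m,\ \bar v,\ \bar\mu\big)$$
in probability. It follows that $V_c(\alpha/m)\to(1-\alpha)\bar v+\alpha\bar\mu<\bar v$. So, with probability tending to one, $v_c>\mu_c$ for all $c$, and $\max_cV_c(\alpha/m)<\min_cv_c$.

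On this event every $V_c$ is strictly decreasing. Hence $\Psi$ is strictly concave, the equilibrium is unique, and $h_c>0$ on its support. Some value has $x_c\ge\alpha/m$, so $\tau\le V_c(\alpha/m)<\min_{c'}v_{c'}$. A value $c'$ without imitators would have $V_{c'}(0)=v_{c'}>\tau$, which is impossible. Thus the support is full, the equilibrium is regular, and all values are tied. The optimal value is almost surely unique, so PCFL is unsound. ∎

### D. Proof of Proposition 4

Part (a) is Lemma 1(ii).

For (b), use linear independence to choose $y_1,\dots,y_r\in\mathbb R^n$ with $\langle\mathbf 1,y_s\rangle=0$ and $\langle u_t,y_s\rangle=\mathbf 1\{s=t\}$. Choose distinct confounder states $z_0,\dots,z_r$. Let $\gamma^s$ be the point mass at $z_s$, and let $\beta$ be uniform. Let $q^\circ$ be the uniform distribution on outcomes. For every $c$, set
$$P_{cz_0}=q^\circ+\frac{\epsilon}{\alpha_0}\sum_{s=1}^ry_s,\qquad P_{cz_s}=q^\circ-\frac{\epsilon}{\alpha_s}\,y_s\quad(1\le s\le r),$$
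and set $P_{cz}=q^\circ$ in any remaining states. For small $\epsilon>0$ these are probability vectors. By (1),
$$\langle u_s,q_c\rangle=\langle u_s,q^\circ\rangle+\frac{\epsilon}{p_c}\Big(\frac1m-\frac{x_{sc}}{\alpha_s}\Big).$$

Suppose group $s$ is not spread uniformly. Then it uses some value for which the last term is negative, while that term is positive for another value. This is not an equilibrium. So the only equilibrium is $x_{sc}=\alpha_s/m$.

We claim that, for all parameters near this point, every equilibrium has all $x_{sc}>0$. Otherwise there would be a sequence of parameters converging to this point, each with an equilibrium that has a zero coordinate. A subsequence of these equilibria would converge. The equilibrium conditions can be written as
$$x_{sc}\,\langle u_s,q_c-q_{c'}\rangle\ge0\qquad\text{for all }s,c,c',$$
and these are preserved under limits. The limit would be an equilibrium with a zero coordinate, a contradiction.

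When all $x_{sc}>0$, each $\langle u_s,q_c\rangle$ is independent of $c$. The same then holds for every $\phi\in\mathcal U$, so all values are $\Phi$-equivalent.

Finally, the neighborhood contains a nonempty open set of strictly positive parameters. Each difference $\mu_c-\mu_{c'}$ with $c\ne c'$ is a nonzero polynomial in the parameters. Removing the zero sets of these polynomials leaves a nonempty open set on which the optimal value is unique. ∎

### E. Proof of Proposition 5

We first view the imitators as running the algorithm of Frank and Wolfe (1956) on $\Psi$. We then apply a drift argument in the style of Hajek (1982).

*Step 1: convergence.* Let $n_N(c)$ count the first $N$ agents who take $c$, and let $I_N(c)$ count the imitators among them. Azuma's inequality and the Borel–Cantelli lemma give the following almost surely, each with error $O(\sqrt{N\log N})$:

- $\sum_cI_N(c)=\alpha N$;
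- $n_N(c)=b_cN+I_N(c)$;
- the total utility recorded for $c$ is $b_cv_cN+\mu_cI_N(c)$.

The third statement uses the fact that an imitator's confounder value is independent of the past.

Let $x^j$ be $\alpha$ times the empirical distribution of the first $j$ imitators' choices. When exactly $j$ imitators have arrived, these estimates give
$$f_N(c)=V_c(x^j_c)+O\big(\sqrt{\log j/j}\big).$$
If the next imitator takes $\ell$, then $x^{j+1}=x^j+(\alpha\mathbf e_\ell-x^j)/(j+1)$, where $\mathbf e_\ell$ is a coordinate vector.

For a profile $y$, define
$$\Gamma(y)=\alpha\max_cV_c(y_c)-\sum_cy_cV_c(y_c).$$
This function is continuous and nonnegative, and vanishes exactly at equilibria. Since $\Psi$ has bounded second derivatives,
$$\Psi(x^{j+1})\ge\Psi(x^j)+\frac{\Gamma(x^j)}{j+1}-O\big(j^{-3/2}\sqrt{\log j}\big).$$
The errors are summable and $\Psi$ is bounded. So $\Psi(x^j)$ converges and $\liminf_j\Gamma(x^j)=0$.

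A subsequence of $x^j$ therefore converges to the unique equilibrium $x$, and $\Psi(x^j)\to\Psi(x)$. Every maximizer of $\Psi$ is an equilibrium, so $x$ is the only maximizer. By compactness, $x^j\to x$. In particular, $n_N(c)/N\to p_c=b_c+x_c$ and $f_N(c)\to V_c(x_c)$ for every $c$.

*Step 2: a norm for the differences.* Assume $|S|\ge2$, since otherwise there is nothing left to prove. Let $H$ be the space of vectors in $\mathbb R^S$ with zero sum. By regularity, $\langle y,y'\rangle_h=\sum_{c\in S}h_cy_cy'_c$ is an inner product on $H$. Write $\|\cdot\|$ for its norm.

Define a linear map $T:\mathbb R^S\to H$ by
$$\langle Tf,y\rangle_h=\sum_{c\in S}f(c)\,y_c\qquad(y\in H).$$
Its kernel consists of the constant vectors. Hence $\|Tf\|$ is comparable to $\operatorname{osc}f=\max_Sf-\min_Sf$. Also, $T$ sends $(h_cy_c)_c$ to $y$ for every $y\in H$.

Restrict $f_N$ to $S$ and put $W_N=N\,Tf_N$. It suffices to show that $\|W_N\|=O(\log N)$.

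*Step 3: drift.* Fix a small $\epsilon>0$. For $N\ge1/\epsilon$, let $G_N$ be the event that
$$|n_N(c)/N-p_c|\le\epsilon\quad\text{and}\quad|f_N(c)-V_c(x_c)|\le\epsilon\qquad\text{for all }c.$$
On $G_N$, regularity implies that the value $\ell$ which an imitator would take lies in $S$.

The sample means update by
$$f_{N+1}(c)-f_N(c)=\mathbf 1\{C_{N+1}=c\}\,\frac{u(E_{N+1})-f_N(c)}{n_N(c)+1}.$$
On $G_N$, and for $c\in S$, this increment multiplied by $N+1$ is bounded. Its conditional mean given the past is
$$\frac{b_c(v_c-\tau)-\alpha\mathbf 1\{c=\ell\}(\tau-\mu_c)}{p_c}+O(\epsilon)=h_c\big(x_c-\alpha\mathbf 1\{c=\ell\}\big)+O(\epsilon).$$
Here we used $b_c(v_c-\tau)=x_c(\tau-\mu_c)$.

Put $\Delta=W_{N+1}-W_N=(N+1)T(f_{N+1}-f_N)+Tf_N$. On $G_N$ we have $\|Tf_N\|=O(\epsilon)$. Hence $\|\Delta\|\le B$ for a constant $B$, and the conditional mean of $\Delta$ is $x-\alpha\mathbf e_\ell+O(\epsilon)$.

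Because $\ell$ maximizes $f_N$,
$$\langle W_N,\,x-\alpha\mathbf e_\ell\rangle_h=-N\sum_{c\in S}x_c\big(f_N(\ell)-f_N(c)\big)\le-\Big(\min_{c\in S}x_c\Big)N\operatorname{osc}f_N\le-3\lambda\|W_N\|,$$
for a constant $\lambda>0$ that does not depend on $\epsilon$. Choose $\epsilon$ so small that the conditional mean of $\langle W_N,\Delta\rangle_h$ is at most $-2\lambda\|W_N\|$.

For $W\ne0$,
$$\|W+\Delta\|\le\|W\|+\frac{2\langle W,\Delta\rangle_h+\|\Delta\|^2}{2\|W\|}.$$
So on $G_N$, the norm $\|W_N\|$ has conditional drift at most $-\lambda$ whenever it exceeds $K=B^2/(2\lambda)$. Its increments are bounded by $B$. For a sufficiently small $\theta>0$ it follows that, on $G_N$,
$$\mathbb E\big[e^{\theta\|W_{N+1}\|}\,\big|\,\text{past}\big]\le\Big(1-\frac{\theta\lambda}2\Big)e^{\theta\|W_N\|}+e^{\theta(K+B)}.$$

*Step 4: conclusion.* Fix $N_0\ge1/\epsilon$, and let $A_N=\bigcap_{N_0\le i<N}G_i$. Iterating the last inequality shows that $\mathbb E[e^{\theta\|W_N\|}\mathbf 1_{A_N}]$ is bounded in $N$.

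By Markov's inequality and the Borel–Cantelli lemma, $\|W_N\|\le(2/\theta)\log N$ for all large $N$, almost surely on the event $\bigcap_{i\ge N_0}G_i$. By Step 1, this event occurs for some $N_0$ almost surely. ∎
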